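# Balanced Gaussian walks: a sharper rounding for VLSI layout

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider placing the $n$ vertices of a graph at distinct points of the grid $\mathbb Z^d$, for fixed $d$, so that the longest edge is as short as possible. In two dimensions we give a randomized polynomial-time $O(\log^{9/8}n\,(\log\log n)^{5/4})$ approximation, improving Vempala's $O(\log^{3.5}n)$. In $d$ dimensions the exponent of $\log n$ falls from $\frac52+\frac2d$ to $\frac12+\frac5{4d}$, up to powers of $\log\log n$, so the ratio is $o(\log n)$ for every fixed $d\ge3$. For minimizing total length in two dimensions under a feasible bound on the maximum length, we obtain the factor $O(\log^{13/8}n\,(\log\log n)^{5/4})$ in both criteria. The algorithms round a semidefinite relaxation by a multiscale Gaussian walk whose steps are chosen by vector discrepancy.

## 1 Introduction

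The components of a chip must occupy distinct sites, and the delay along a wire grows with its length. To model this, call an injective map $\pi:V\to\mathbb Z^d$ a *layout* of the graph $G=(V,E)$, and let the length of an edge $ij$ be $|\pi(i)-\pi(j)|$. As in [17], the dimension $d$ is fixed, no bounding box is prescribed, and wires may overlap. Euclidean and $L_1$ lengths differ by a constant factor, and we use the former. We study two problems.

*Find a layout of $G$ whose **maximum** edge length is smallest.*

*Among the layouts of $G$ with no edge longer than a given number $b$, find one whose **total** edge length is smallest.*

Vempala [17] approximated the first problem within $O((\log n)^{2.5+2/d})$. For the second he obtained the factor $O((\log n)^{2+2/d})$ on the total length, exceeding $b$ by $O((\log n)^{2.5+2/d})$. His algorithm randomly projects one of Feige's volume-respecting embeddings [6]. Better embeddings were later found for general metrics [9] and for Euclidean ones [10]. Inserting the Euclidean bound into his calculation would lower the exponent for maximum length to $1+2/d$, which is $2$ in the plane. We know of no better bound in the literature.

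For $d=1$ the first problem is Minimum Bandwidth, where the ratio $\log^3 n\,(\log\log n)^{O(1)}$ is due to Dunagan and Vempala [5]. Total length alone, with no bound $b$, has an $O(\log n)$ approximation by Rotter and Vygen [15].

Put
$$\alpha=(\log n)^{\frac12+\frac5{4d}}\,(\log\log n)^{1+\frac1{2d}}.$$
Our main result, Theorem 3, is a randomized $O(\alpha)$ approximation for maximum edge length. The exponent of $\log n$ is $7/4$ for $d=1$, $9/8$ for $d=2$, and $11/12$ for $d=3$. For the second problem, when $b$ is feasible, Theorem 5 gives the factor $O(\alpha\sqrt{\log n})$ in both criteria.

The algorithm first solves a semidefinite program, which gives Euclidean points with $O(r^d)$ of them in any ball of radius $r\ge1$. It then maps these points to $\mathbb R^d$ by a sum of random functions, one for each scale from coarse to fine. Finally it subdivides the unit cells, as in [17]. The ratio is the Lipschitz constant of the map times the $d$-th root of the largest number of points in a cell. We control these two quantities as follows.

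1. Wherever the accumulated gradient is large, the next function is made to vary almost orthogonally to it. Gradients then add in squares, and the Lipschitz constant is $O(\sqrt{\log n}\log\log n)$. Orthogonal perturbation goes back to Nash [12], and Tao [16] used it in metric embedding. The cost of each scale is charged to the local growth of balls, as in [9].
2. Each function is generated by a walk whose steps are correlated so that the density of the image fluctuates little. This follows the discrepancy walks of [1, 2]. To choose the steps we prove a version of Nikolov's vector Komlós theorem [13] that also preserves a Lipschitz condition.

Section 2 gives the relaxation, Section 3 the tools for a single scale, and Section 4 the algorithm. Section 5 contains the analysis and Section 6 some open questions.

Constants in $O(\cdot)$ may depend on $d$. We assume that $E\neq\emptyset$ and that $n$ exceeds a constant depending on $d$; for smaller $n$, any placement in a smallest possible cube will do. As is customary for semidefinite rounding, we count running time in real arithmetic, allowing elementary functions, eigendecompositions and Gaussian sampling.

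## 2 The Relaxation

We use the $d$-dimensional form of the bandwidth relaxation of Blum, Konjevod, Ravi and Vempala [3]. It has a vector $u_i\in\mathbb R^n$ for each vertex.

$$\begin{array}{lll}
\min\ \mu\\
|u_i-u_j|^2\le \mu&\forall ij\in E&(1)\\
|u_i-u_j|^2\ge1,\quad |u_i|^2\le dn^2&\forall i\ne j&(2)\\
\sum_{j\in S}|u_i-u_j|^2\ge\frac1{27}|S|^{1+2/d}\quad&\forall i,\ \forall S\subseteq V\setminus\{i\}\quad&(3)
\end{array}$$

Let OPT be the least maximum edge length of a layout.

**Theorem 1.** *A feasible solution with $\mu=O(\mathrm{OPT}^2)$ can be found in polynomial time.*

**Proof.** Replacing each coordinate of a layout by its rank among the values used lengthens no edge. So some optimal layout lies in $\{1,\dots,n\}^d$ and satisfies (2). At most $(3r)^d$ grid points lie within distance $r\ge1$ of a grid point. Hence the $t$-th nearest vertex to $i$ is at distance at least $t^{1/d}/3$, and summing squares gives (3).

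The constraints are linear in the Gram matrix. To separate (3), sort the distances from each $i$ and test the initial segments. The ellipsoid method [8] therefore solves the program to within a small additive error. Adding the identity to the Gram matrix raises each squared distance by $2$ and repairs any error in the lower bounds. This costs a constant factor, since $\mathrm{OPT}\ge1$. There is room for it in the norm bound, because the layout can be translated into $\{0,\dots,n-1\}^d$ and the program solved with the bound $d(n-1)^2$. □

Call a finite Euclidean set *spread* if its points are at mutual distance at least $1$ and every ball of radius $r\ge1$ contains at most $(13r)^d$ of them.

**Lemma 1.** *The vectors of a feasible solution form a spread set.*

**Proof.** If $k\geq 1$ other points lie within distance $r$ of $u_i$, then $kr^2\ge k^{1+2/d}/27$, so $k\le(6r)^d$. A ball of radius $r\ge1$ with any center thus contains at most $1+(12r)^d$ points. □

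## 3 Balanced embeddings and smoothing

From now on $X\subset\mathbb R^n$ is a spread set of $n$ points, and $B(x,r)$ is the set of points of $X$ within distance $r$ of $x$. Put
$$m=\lceil\log_2n\rceil,\qquad \ell=\lceil\log_2m\rceil,\qquad M=10\sqrt m.$$

The first lemma supplies the steps of the walk. For orthonormal $\phi_x$ it recovers the vector Komlós bound [13] up to a constant.

**Lemma 2.** *Let $(\phi_x)_{x\in X}$ be unit vectors in a Hilbert space, and let $(w_x)_{x\in X}$ be vectors in another. Set*
$$\beta^2=\max_x\sum_{y,y'}|\langle\phi_x,\phi_y\rangle|\,|\langle\phi_x,\phi_{y'}\rangle|\,|\langle w_y,w_{y'}\rangle|.$$
*From the two Gram matrices one can compute, in polynomial time, unit vectors $\psi_x$ such that for all $x,y$ and every vector $e$,*
$$\|\psi_x-\psi_y\|\le3\|\phi_x-\phi_y\|,\qquad \Big\|\sum_x\langle e,w_x\rangle\psi_x\Big\|\le3\beta\|e\|.$$

**Proof.** The term $y=y'=x$ shows that $\|w_x\|\le\beta$, so we may assume $\beta>0$. Starting from $\theta_0=1$, we define weights $0\le\theta_r(x)\le2^{-r}$ and operators
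$$T_re=\sum_y\theta_r(y)\langle e,w_y\rangle\phi_y.$$
For $r<m$, let $\Pi_r$ project onto the eigenspaces of $T_rT_r^*$ with eigenvalue above $4^{1-r}\beta^2$. The definition of $\beta$ gives $\|T_r^*\phi_x\|\le2^{-r}\beta$, and therefore $\|\Pi_r\phi_x\|\le\frac12$. Put $\theta_{r+1}(x)=\theta_r(x)\|\Pi_r\phi_x\|$. Finally, put $\Pi_m=0$ and
$$\psi_x=\bigoplus_{r=0}^m\theta_r(x)(I-\Pi_r)\phi_x.$$
The squared norms of the blocks telescope to $1$.

Let $\delta=\|\phi_x-\phi_y\|$. The weight $\theta_r$ is a product of $r$ factors in $[0,\frac12]$, each of which differs by at most $\delta$ between $x$ and $y$. So block $r$ of $\psi_x-\psi_y$ has norm at most $(2r+1)2^{-r}\delta$. The first inequality follows from $\sum_r(2r+1)^24^{-r}<9$.

Block $r$ of $\sum_x\langle e,w_x\rangle\psi_x$ is $(I-\Pi_r)T_re$. Its norm is at most $2^{1-r}\beta\|e\|$ for $r<m$, and at most $2^{-m}n\beta\|e\|\le\beta\|e\|$ for $r=m$. The second inequality follows from $\frac{16}3+1<9$. □

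We apply this to vectors $\phi_x$ that vary slowly in a prescribed direction. Call $c:X\to\mathbb R^n$ *admissible at scale $R$* if, for all $x,y\in X$,
$$|c(x)|\le m-1,\qquad |c(x)-c(y)|\le\frac{2|x-y|}{m^3R}.$$
For such a field write
$$A_x=I+c(x)c(x)^T,\qquad |v|_x^2=v^TA_x^{-1}v.$$
Then $I\preceq A_x\preceq m^2I$, so $|v|/m\le|v|_x\le|v|$. If $|x-y|\le m^2R$, then $|c(x)-c(y)|\le1$, and hence
$$A_y\preceq3A_x,\qquad A_x\preceq3A_y.\tag{4}$$

Let $\phi_x\in L^2(\mathbb R^n)$ be the square root of the density of $N(x,R^2A_x)$. The inner products of these unit vectors form the nonstationary Gaussian kernel of [14].

**Lemma 3.** *If $c$ is admissible, then $\|\phi_x-\phi_y\|\le|x-y|_x/R$. Moreover $\langle\phi_x,\phi_y\rangle$ is positive. It is at most $\exp(-|x-y|_x^2/(16R^2))$ if $|x-y|\le m^2R$, and at most $n^{-2}$ otherwise.*

**Proof.** With $\bar A=(A_x+A_y)/2$, Gaussian integration gives
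$$\langle\phi_x,\phi_y\rangle=\frac{(\det A_x\det A_y)^{1/4}}{(\det\bar A)^{1/2}}\exp\Big(-\frac{(x-y)^T\bar A^{-1}(x-y)}{8R^2}\Big).$$
The prefactor is at most $1$ by concavity of $\log\det$. The two upper bounds follow from $\bar A\preceq2A_x$ and $\bar A\preceq m^2I$, respectively.

Let $\phi'$ be the square root of the density of $N(y,R^2A_x)$. The same formula gives $\|\phi_x-\phi'\|\le|x-y|_x/(2R)$. Next, $N(y,R^2A_x)$ is the mixture of the laws $N(y+R\tau c(x),R^2I)$ over a standard normal $\tau$, and likewise for $A_y$. Since $(\sqrt s-\sqrt t)^2$ is jointly convex,
$$\|\phi'-\phi_y\|^2\le\mathbf E\,\tau^2|c(x)-c(y)|^2/4.$$
Thus $\|\phi'-\phi_y\|\le|x-y|/(m^3R)\le|x-y|_x/(2R)$. □

The walk will produce a function $H:X\to\mathbb R$ satisfying
$$|H(x)|\le MR,\qquad |H(x)-H(y)|\le M|x-y|_x\qquad\text{for all }x,y\in X.\tag{5}$$
We replace $H$ by a nearby smooth function whose gradient is governed by a local quantity $\Lambda$. With $\rho=R/m^4$, define
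$$W(x,y)=\frac{|H(x)-H(y)|}{\rho+|x-y|_x},\qquad \Lambda(x)^2=1+\ln\frac{\sum_{y\in B(x,2R)}e^{W(x,y)^2/36}}{|B(x,\rho/m)|},$$
and, for $p\in\mathbb R^n$,
$$Q_y(p)=H(y)+100\Lambda(y)\Big(\rho+\frac{|p-y|_y^2}\rho\Big),\qquad h(p)=-\frac\rho m\ln\sum_{y\in X}e^{-mQ_y(p)/\rho}.\tag{6}$$
Here $h$ is a softened inf-convolution, and $\Lambda$ is an exponential average in the spirit of Garsia, Rodemich and Rumsey [7]. Note that $1\le\Lambda\le2\sqrt m$ and $\min_yQ_y-\rho\le h\le\min_yQ_y$.

**Lemma 4.** *There is an absolute constant $C$ such that, if $c$ is admissible and (5) holds, then for all $x,y\in X$:*

*(i) $|h(x)-H(x)|\le R/m^2$;*

*(ii) $|h(x)-h(y)|\le C\sqrt m\,|x-y|$;*

*(iii) $|\nabla h(x)|^2+\langle c(x),\nabla h(x)\rangle^2\le C^2\Lambda(x)^2$;*

*(iv) $|\nabla h(x)-\nabla h(y)|\le m^7|x-y|/R$ and $|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le m^7|x-y|^2/R$.*

**Proof.** We first show that
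$$W(x,y)\le26(\Lambda(x)+\Lambda(y))\qquad\text{if }|x-y|\le R.\tag{7}$$
Suppose $|B(y,\rho/m)|\ge|B(x,\rho/m)|$. Each $y'\in B(y,\rho/m)$ lies in $B(x,2R)$ and has $|H(y')-H(y)|\le\rho$. Hence $W(x,y')\ge(W(x,y)-1)/2$. Keeping only these terms in the definition of $\Lambda(x)$ gives $W(x,y)\le1+12\Lambda(x)\le13\Lambda(x)$. In the opposite case the same argument gives $W(y,x)\le13\Lambda(y)$, and $W(x,y)\le2W(y,x)$ by (4). This proves (7).

*The terms that matter near $x$.* Fix $x\in X$ and $p$ with $|p-x|\le\rho$. Write
$$u_y=|p-y|_y/\rho,\qquad g_y=\Lambda(y)(1+u_y),$$
so that $|x-y|_y\le(1+u_y)\rho$. Call $y$ *relevant* if $g_y\le26\Lambda(x)$. We claim that
$$Q_y(p)-Q_x(p)\ge\rho g_y\qquad\text{if $y$ is not relevant.}\tag{8}$$
If $|x-y|\le R$, apply (7) to $W(y,x)$ and use $2+u\le3(1+u^2)$:
$$\begin{aligned}\frac{Q_y(p)-Q_x(p)}\rho&\ge100\Lambda(y)(1+u_y^2)-200\Lambda(x)-26(\Lambda(x)+\Lambda(y))(2+u_y)\\&\ge(1+u_y)\big(11g_y-252\Lambda(x)\big)\ \ge\ g_y.\end{aligned}$$
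If $|x-y|>R$, then $g_y\ge u_y\ge m^2$, so $y$ is never relevant. By (5), the same quotient is then at least $(50g_y-M)(1+u_y)-400\sqrt m\ge g_y$. This proves (8).

*Derivatives.* Let $\omega$ be the probability distribution on $X$ proportional to $e^{-mQ_y(p)/\rho}$. At $p$ we have
$$\nabla h=\sum_y\omega_y\nabla Q_y,\qquad\nabla^2h=\sum_y\omega_y\nabla^2Q_y-\frac m\rho\operatorname{Cov}_\omega(\nabla Q_y),$$
and $\nabla Q_y^TA_y\nabla Q_y\le(200g_y)^2$. For relevant $y$, (4) gives $A_x\preceq3A_y$. For the other $y$ we use $A_x\preceq m^2A_y$. By (8) they have $\omega_y\le e^{-mg_y}$ with $g_y>26$, so the sum of $\omega_ym^2g_y^2$ over them is at most $1$. Consequently
$$\sum_y\omega_y\nabla Q_y^TA_x\nabla Q_y=O(\Lambda(x)^2).$$
Jensen's inequality now gives (iii). Since $\|\nabla^2Q_y\|\le400\sqrt m/\rho$, we also get
$$|\nabla h(p)|=O(\sqrt m),\qquad\|\nabla^2h(p)\|=O(m^2/\rho)=O(m^6/R)\qquad\text{for }|p-x|\le\rho.\tag{9}$$

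*Values.* Take $p=x$ and let $y$ minimize $Q_y(x)$. By (8), $y$ is relevant, so $u_y\le g_y\le52\sqrt m$. Then
$$H(x)-Mu_y\rho-\rho\le Q_y(x)-\rho\le h(x)\le H(x)+200\sqrt m\,\rho.$$
Thus $|h(x)-H(x)|=O(m\rho)$, which gives (i).

For (ii), keep this $y$, take $x'\in X$, and put $t=|x'-x|/\rho$. If $t\le1$, use (9). If $1<t\le u_y$, then
$$h(x')\le Q_y(x')\le Q_y(x)+300g_yt\rho.$$
If $t>\max(1,u_y)$, then (5) gives
$$h(x')\le Q_{x'}(x')\le H(y)+2Mt\rho+200\sqrt m\,\rho.$$
Since $H(y)\le Q_y(x)\le h(x)+\rho$, both cases give $h(x')-h(x)\le O(\sqrt m)\,t\rho$. Exchanging $x$ and $x'$ proves (ii).

Finally, (iv) follows from (9) for pairs at distance at most $\rho$. For other pairs $m^7|x-y|/R>m^3$, and (iv) follows from (ii) and (iii). □

## 4 The Algorithm

The input is a spread set $X$; for the maximum length problem it is the solution from Theorem 1. Set
$$q=10\ell,\qquad L=2(1+M+qC\sqrt m)=\Theta(\ell\sqrt m),\qquad J=\lceil m/d\rceil,\qquad R_j=2^{J-j},\qquad N=n^6.$$
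Let $\gamma_v$ be the density of $N(0,vI)$ on $\mathbb R^d$.

The algorithm builds a map $f:X\to\mathbb R^d$, initially zero. Each of the $d$ coordinates has its own copies of $a,c,\phi,w,\psi,H,\Lambda_j,h_j$, and we omit the coordinate index.

1. For $j=0,\dots,J$, perform the following *stage*, with $R=R_j$ and $\eta=3R^2/(4N)$.

   (a) **Choose directions.** In each coordinate put
   $$a(x)=\sum_{i\le j-q}\nabla h_i(x),\qquad c(x)=\Big(1-\frac L{|a(x)|}\Big)_+a(x),$$
   with $c(x)=0$ if $a(x)=0$. Define $|\cdot|_x$ and $\phi_x$ from $c$ as in Section 3, and set $H=0$.

   (b) **Walk.** During this step each coordinate of $f$ equals $\sum_{i<j}h_i+H$. For $t=0,\dots,N-1$, put $v=R^2-t\eta$. In coordinate $k$, apply Lemma 2 to the $\phi_x$ and the functions
   $$w_x=\partial_k\gamma_{v/2}(\,\cdot-f(x))\in L^2(\mathbb R^d).$$
   Draw a standard Gaussian vector $\zeta$ and add $\sqrt\eta\,\langle\zeta,\psi_x\rangle$ to every $H(x)$. The $d$ coordinates are updated simultaneously, with independent $\zeta$. Abort if (5) ever fails.

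   (c) **Smooth.** In each coordinate obtain $\Lambda_j$ and $h_j$ from $H$ by (6). That coordinate of $f$ becomes $\sum_{i\le j}h_i$. Abort if $\sum_{i\le j}\Lambda_i(x)^2>10m\ell$ for some $x$.

2. Let $U$ be the largest number of points that $f$ sends to one cell $z+[0,1)^d$, $z\in\mathbb Z^d$, and let $\nu=\lceil U^{1/d}\rceil$. Give the points of each cell distinct positions $\pi(x)\in\nu z+\{0,\dots,\nu-1\}^d$.

The Gram matrix of the $\phi_x$ appears in the proof of Lemma 3, and that of the $w_x$ is
$$\langle w_y,w_{y'}\rangle=-\partial_k^2\gamma_v(f(y)-f(y')).\tag{10}$$
So the algorithm runs in polynomial time.

## 5 The Approximation Guarantees

We first show that the gradients stay small and that the algorithm rarely aborts. We then bound the number of points in a cell.

**Lemma 5.** *The field $c$ is admissible in every stage that is reached. If stage $k$ is completed without aborting, then $|\sum_{i\le k}\nabla h_i(x)|=O(L)$ for every $x\in X$, in each coordinate.*

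**Proof.** We use induction. In stage $0$ we have $c=0$. Suppose stages $0,\dots,k$ were completed with admissible fields, so that Lemma 4 applies to each.

Fix $x$. Write $b_i=\nabla h_i(x)$ and $\sigma_j=\sum_{i\le j}b_i$, both zero for negative indices. In stage $j$ we have $a(x)=\sigma_{j-q}$. Let $k_0$ be the largest index in $\{0,\dots,k\}$ with $|\sigma_{k_0-q}|\le2L$. Lemma 4(iii) gives
$$|\sigma_{k_0}|\le2L+2qC\sqrt m=O(L).$$
For $k_0<j\le k$, the vector $c(x)$ of stage $j$ is $\sigma_{j-q}$ times a scalar that is at least $\frac12$. Hence $|\langle\sigma_{j-q},b_j\rangle|\le2C\Lambda_j(x)$. Now
$$|\sigma_j|^2-|\sigma_{j-1}|^2=2\langle\sigma_{j-q},b_j\rangle+2\sum_{j-q<i<j}\langle b_i,b_j\rangle+|b_j|^2.$$
Sum over $k_0<j\le k$, using $2\langle b_i,b_j\rangle\le|b_i|^2+|b_j|^2$ and $\Lambda_j\ge1$. By the test in step 1(c),
$$|\sigma_k|^2\le|\sigma_{k_0}|^2+O(q)\sum_{j\le k}\Lambda_j(x)^2=O(L^2+qm\ell)=O(L^2).$$
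The implied constant does not depend on $k$.

In stage $j=k+1$ it follows that $|c(x)|\le|a(x)|=O(L)\le m-1$. Also
$$\sum_{i\le j-q}\frac{m^7}{R_i}\le\frac{2m^7}{2^qR_j}\le\frac2{m^3R_j},\tag{11}$$
so Lemma 4(iv) gives $|a(x)-a(y)|\le2|x-y|/(m^3R_j)$. The map $a\mapsto c$ is the identity minus the projection onto a ball, and is therefore $1$-Lipschitz. Hence $c$ is admissible. □

In the probability estimates below, all processes are frozen once the algorithm aborts. We use two standard facts. Suppose a martingale $Y_t$ starts at $0$ and has conditionally Gaussian increments whose conditional variances always sum to at most $s^2$. Then
$$\Pr[\max_t|Y_t|>\lambda s]\le2e^{-\lambda^2/2},\qquad\mathbf E\,e^{Y_t^2/(4s^2)}\le\sqrt2.\tag{12}$$

**Lemma 6.** *The algorithm aborts with probability $O(1/n)$.*

**Proof.** Condition on the start of a stage. Then $H(x)$ is a martingale as above with $s=R$. By Lemmas 2 and 3, so is $H(x)-H(y)$, with $s=3|x-y|_x$. Each inequality in (5) therefore fails during the stage with probability at most $2e^{-M^2/18}\le2n^{-5}$. There are $O(mn^2)$ such inequalities in all.

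For the test in step 1(c), fix $x$ and a coordinate. Put $\Lambda_j(x)=0$ if stage $j$ does not reach that step. The second part of (12) gives
$$\mathbf E\big[e^{\Lambda_j(x)^2}\mid\text{earlier stages}\big]\le4\,\frac{|B(x,2R_j)|}{|B(x,2^{-5\ell}R_j)|}.$$
The right side is deterministic, and the product of these ratios over $j$ telescopes. Thus
$$\mathbf E\exp\Big(\sum_j\Lambda_j(x)^2\Big)\le4^{m+1}n^{5\ell+1}\le e^{7m\ell}.$$
By Markov's inequality the sum exceeds $10m\ell$ with probability at most $n^{-3}$. A union bound finishes the proof. □

The next lemma bounds the discrepancy parameter. The points strongly correlated with $x$ lie in a tube of width about $R$ and length $O(LR)$. The tube is long only when the current coordinate is steep along it, and in that case distant parts of the tube have distant images.

**Lemma 7.** *In every application of Lemma 2 in step 1(b), $\beta^2=O(LR^{d-2})$.*

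**Proof.** Fix $x$, let $F$ be the coordinate of $f$ in question, and write $\delta=|F(y)-F(y')|$. Since $R^2/4\le v\le R^2$, formula (10) gives
$$|\langle w_y,w_{y'}\rangle|=O(R^{-d-2})\,e^{-\delta/R}.$$
It suffices to prove
$$\sum_{y,y'}\langle\phi_x,\phi_y\rangle\langle\phi_x,\phi_{y'}\rangle e^{-\delta/R}=O(LR^{2d}).\tag{13}$$
By Lemma 3, the terms with $y$ or $y'$ outside $B(x,m^2R)$ sum to at most $1$. For $y,y'$ inside this ball we claim
$$|F(y)-F(y')-\langle a(x),y-y'\rangle|\le\tfrac L2|y-y'|.\tag{14}$$
Indeed, by Lemma 4(iv) and (11), the functions $h_i$ with $i\le j-q$ contribute $\langle a(x),y-y'\rangle$ with error at most
$$\frac{2(|y-y'|+|y'-x|)}{m^3R}\,|y-y'|\le|y-y'|.$$
The other $h_i$ contribute at most $qC\sqrt m\,|y-y'|$, and $H$ contributes at most $M|y-y'|$. The definition of $L$ gives (14).

Put $s_y=|y-x|_x/R$. We deduce that
$$|y-y'|\le\delta+2R(s_y+s_{y'}).\tag{15}$$
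If $|a(x)|\le L$, then $|\cdot|_x$ is the Euclidean norm and (15) follows from the triangle inequality. Otherwise, let $t$ and $t'$ be the lengths of the components of $y-y'$ parallel and orthogonal to $a(x)$. Then $t'\le R(s_y+s_{y'})$, and (14) gives $\delta\ge\frac L2(t-t')$. So $t\le t'+\delta$, and (15) follows.

By Lemma 3 and (15), each remaining term of (13) is at most
$$\exp\Big(-\frac{s_y^2+s_{y'}^2}{16}+2s_y+2s_{y'}-\frac{|y-y'|}R\Big)=O(1)\,e^{-s_y}e^{-|y-y'|/R}.$$
Since $X$ is spread and $R\ge1$, we have $\sum_{y'}e^{-|y-y'|/R}=O(R^d)$. For $r\ge1$, the ellipsoid $\{p:|p-x|_x\le rR\}$ has one semiaxis of length $O(LrR)$, by Lemma 5, and all others of length $rR$. It is covered by $O(L)$ balls of radius $2rR$, so it contains $O(Lr^dR^d)$ points of $X$. Hence $\sum_ye^{-s_y}=O(LR^d)$, which proves (13). □

**Lemma 8.** *With probability $1-O(1/n)$, the algorithm does not abort and $U=O(m\sqrt L)$.*

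**Proof.** Fix $z\in\mathbb Z^d$ and follow the smoothed count
$$Z=\sum_{x\in X}\gamma_v(z-f(x)).$$
In stage $j$ the parameter $v$ decreases from $R_j^2$ to $R_j^2/4$, which is its starting value in the next stage. Let $Z_j$ be the value of $Z$ at the start of stage $j$, and let $Z_{J+1}$ be the final value, where $v=\frac14$. We have $Z_0\le n/R_0^d\le1$. At the end, the cell at $z$ contains $O(Z_{J+1})$ points.

*The walk.* One step decreases $v$ by $\eta$ and adds $\sqrt\eta\,\xi(x)$ to $f(x)$. Given the past, each $\xi(x)$ is a standard Gaussian vector in $\mathbb R^d$, because the $\psi_x$ are unit vectors. Since $\gamma_{v-\eta}*\gamma_\eta=\gamma_v$, the increment $\Delta$ of $Z$ has conditional mean zero. Write $\Delta=\Delta'+\Delta''$, where
$$\Delta'=-\sqrt\eta\sum_{k=1}^d\sum_x\partial_k\gamma_v(z-f(x))\,\xi_k(x).$$

Take $e=\gamma_{v/2}(z-\cdot)$. Then $\|e\|^2=\gamma_v(0)=O(R^{-d})$, and in coordinate $k$ we have $\langle e,w_x\rangle=\partial_k\gamma_v(z-f(x))$. By Lemmas 2 and 7, $\Delta'$ is conditionally a centered Gaussian with variance
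$$O(\eta\cdot LR^{d-2}\cdot R^{-d})=O(L/N).$$

The remainder $\Delta''$ also has conditional mean zero. The second spatial derivatives of $\gamma_v$ and its derivative in $v$ are $O(R^{-d-2})$. Taylor's theorem therefore gives $|\Delta''|\le O(1/N)\sum_x(1+|\xi(x)|^2)$, so $\mathbf E(\Delta'')^2=O(n^2/N^2)$.

*The smoothing.* Step 1(c) moves each $f(x)$ by at most $\sqrt d\,R/m^2$. If $|z-f(x)|\le10\sqrt m\,R$ before the move, the term of $x$ in $Z$ grows by a factor of at most $\exp(40\sqrt d\,m^{-3/2})\le1+1/m$. Otherwise its new value is at most $1/n$.

*Summing over stages.* Let $Y_j$ be the sum of the increments $\Delta$ in stage $j$. If there is no abort, then $Z_{j+1}\le(1+1/m)(Z_j+Y_j)+1$. Hence
$$Z_{J+1}\le O(m)+\sum_j\lambda_jY_j,\qquad\lambda_j=(1+1/m)^{J+1-j}\le4.$$
The weights $\lambda_j$ are deterministic. The weighted sum of the $\Delta'$ satisfies (12) with $s^2=O(mL)$, so it is $O(m\sqrt L)$ except with probability $n^{-3}$. The weighted sum of the martingale differences $\Delta''$ has variance $O(mn^2/N)$, so it exceeds $1$ with probability $O(n^{-3})$.

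If there is no abort, then $|h_j|\le2MR_j$ on $X$, and so
$$\|f(x)\|_\infty\le4MR_0=O(\sqrt m\,n^{1/d}).\tag{16}$$
Thus only a fixed collection of at most $n^2$ cells can be occupied. A union bound over them, together with Lemma 6, completes the proof. □

### 5.1 Maximum length

**Theorem 2.** *Fix $d\ge1$ and let $X$ be a spread set of $n$ points. With probability $1-O(1/n)$, the algorithm returns an injective map $\pi:X\to\mathbb Z^d$ such that*
$$|\pi(x)-\pi(y)|\le O(\alpha)\,|x-y|\qquad\text{for all }x,y\in X,$$
*and whose image lies in a cube of side $O(\alpha n^{1/d})$.*

**Proof.** Assume the event of Lemma 8. Let $r=|x-y|\ge1$, and consider one coordinate $\sum_jh_j$ of $f$. We split its increment between $x$ and $y$ into three parts.

- The stages with $R_j\ge m^7r$ form an initial segment. By Lemmas 5 and 4(iv), they contribute at most $O(L)r+\sum m^7r^2/R_j=O(L)r$.
- There are $O(\ell)$ stages with $r\le R_j<m^7r$. By Lemma 4(ii), they contribute $O(\ell\sqrt m)r=O(L)r$.
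- The stages with $R_j<r$ contribute at most $\sum4MR_j\le8Mr$.

Thus $|f(x)-f(y)|=O(L)r$. Step 2 gives an injective map with
$$|\pi(x)-\pi(y)|\le\nu\big(|f(x)-f(y)|+2\sqrt d\big)=O(\nu L)\,r.$$
Finally,
$$\nu L=O\big((m\sqrt L)^{1/d}L\big)=O\big(m^{\frac12+\frac5{4d}}\,\ell^{1+\frac1{2d}}\big)=O(\alpha).$$
The bound on the cube follows from (16). □

**Theorem 3.** *For every fixed $d\ge1$ there is a randomized polynomial-time algorithm that, given an $n$-vertex graph, finds with probability $1-O(1/n)$ a layout in $\mathbb Z^d$ of maximum edge length*
$$O\Big((\log n)^{\frac12+\frac5{4d}}(\log\log n)^{1+\frac1{2d}}\Big)\cdot\mathrm{OPT}.$$

For $d=2$ the ratio is $O(\log^{9/8}n\,(\log\log n)^{5/4})$.

**Proof.** By Theorem 1 and Lemma 1, the vectors $u_i$ form a spread set in which adjacent vertices are at distance $O(\mathrm{OPT})$. Apply Theorem 2. □

### 5.2 Total length

The sum of the distances $|u_i-u_j|$ is not convex in the Gram matrix, so for total length we represent lengths by squared distances. A metric of the form $x_{ij}=|u_i-u_j|^2$ is said to be of *negative type*. We use the following result.

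**Theorem 4 (Chang, Naor and Ren [4]).** *Every $n$-point metric of negative type embeds in Euclidean space with distortion $O(\sqrt{\log n})$.*

**Theorem 5.** *Fix $d\ge1$. Suppose $G$ has a layout in $\mathbb Z^d$ of maximum edge length at most $b$, and let $T$ be the least total length of such a layout. Given $G$ and $b$, a randomized polynomial-time algorithm finds, with probability $1-O(1/n)$, a layout of maximum length $O(\alpha\sqrt{\log n})\,b$ and total length $O(\alpha\sqrt{\log n})\,T$.*

For $d=2$ both factors are $O(\log^{13/8}n\,(\log\log n)^{5/4})$.

**Proof.** Minimize $\sum_{ij\in E}x_{ij}$ over metrics of negative type satisfying
$$1\le x_{ij}\le dn\ \ (i\ne j),\qquad x_{ij}\le db\ \ (ij\in E),\qquad\sum_{j\in S}x_{ij}\ge\tfrac16|S|^{1+1/d}\ \ (i\notin S).$$
Take an optimal layout inside $\{1,\dots,n\}^d$. Its $L_1$ metric is of negative type, and the count of grid points in the proof of Theorem 1 shows that it is feasible. So the optimum is at most $dT$. Solve the program as in Theorem 1. Adding the identity to the Gram matrix also repairs small errors in the triangle inequalities, and it changes the objective and the upper bounds by only a constant factor.

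A Euclidean embedding of nearly least distortion can be computed by semidefinite programming [11]. By Theorem 4 we thus obtain vectors $v_i$ with
$$x_{ij}\le|v_i-v_j|\le O(\sqrt{\log n})\,x_{ij}.$$
At most $(6r)^d$ other vectors lie within distance $r$ of any $v_i$, so they form a spread set as in Lemma 1. Theorem 2 now gives a layout in which each edge $ij$ has length $O(\alpha\sqrt{\log n})\,x_{ij}$. Both bounds follow. □

## 6 Further work and open questions

Lemma 7 loses a factor $L$, the aspect ratio of the tubes. Without this loss our argument would give the exponent $\frac12+\frac1d$, and hence a nearly logarithmic ratio in the plane. We do not know whether the loss can be avoided, and we do not claim that $9/8$ is optimal for the relaxation.

Theorem 5 pays an extra $\sqrt{\log n}$ in both criteria. Its factor for total length is weaker than the $O(\log n)$ of [15], which does not control the longest edge. Can one layout achieve $O(\log n)$ for the total length and $O(\alpha)$ for the maximum?

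Finally, our layouts occupy a cube of side $O(\alpha n^{1/d})$. It would be useful to have comparable guarantees when the layout must fit in a prescribed grid with $O(n)$ sites.

## References

[1] N. Bansal, "Constructive algorithms for discrepancy minimization," Proc. FOCS, 2010.

[2] N. Bansal, D. Dadush and S. Garg, "An algorithm for Komlós conjecture matching Banaszczyk's bound," Proc. FOCS, 2016.

[3] A. Blum, G. Konjevod, R. Ravi and S. Vempala, "Semi-definite relaxations for minimum bandwidth and other vertex-ordering problems," Proc. STOC, 1998.

[4] A. Chang, A. Naor and K. Ren, "Random zero sets with local growth guarantees," arXiv:2410.21931. Extended abstract: "Optimal rounding for Sparsest Cut," Proc. STOC, 2025.

[5] J. Dunagan and S. Vempala, "On Euclidean embeddings and bandwidth minimization," Proc. RANDOM-APPROX, 2001.

[6] U. Feige, "Approximating the bandwidth via volume respecting embeddings," J. Comput. System Sci. 60, 2000.

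[7] A. Garsia, E. Rodemich and H. Rumsey, "A real variable lemma and the continuity of paths of some Gaussian processes," Indiana Univ. Math. J. 20, 1970.

[8] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[9] R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor, "Measured descent: a new embedding method for finite metrics," Geom. Funct. Anal. 15, 2005.

[10] J. R. Lee, "Volume distortion for subsets of Euclidean spaces," Discrete Comput. Geom. 41, 2009.

[11] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," Combinatorica 15, 1995.

[12] J. Nash, "$C^1$ isometric imbeddings," Ann. of Math. 60, 1954.

[13] A. Nikolov, "The Komlós conjecture holds for vector colorings," arXiv:1301.4039, 2013.

[14] C. Paciorek and M. Schervish, "Nonstationary covariance functions for Gaussian process regression," Proc. NIPS, 2003.

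[15] D. Rotter and J. Vygen, "$d$-dimensional arrangement revisited," Inform. Process. Lett. 113, 2013.

[16] T. Tao, "Embedding the Heisenberg group into a bounded-dimensional Euclidean space with optimal distortion," Rev. Mat. Iberoam. 37, 2021.

[17] S. Vempala, "Random projection: a new approach to VLSI layout," Proc. FOCS, 1998.
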